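# The Worst-case Price of Sign-preserving and Norm-constrained Pruning in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression-aware training keeps a network inside a norm ball and then prunes it without retraining. We quantify what these two restrictions cost for scalar-output ReLU networks of fixed depth $L$. Our bounds are worst-case over widths, input dimensions and normalized data distributions, as the $L_2$-error $\varepsilon$ tends to zero. We model the absence of retraining by requiring that no weight changes its sign. This permits masking, positive rescaling, bias correction and the recalibration of Batch Normalization.

If the weights of each neuron lie in the unit $L_1$-ball, sign-preserving pruning needs $\Theta(\varepsilon^{-2L})$ weights, while the best network of the same depth needs $\varepsilon^{-2-o(1)}$. Under layerwise spectral-$k$-support constraints the two exponents are $4$ and $2$. Under layerwise group-$k$-support constraints both are $2$. Sign changes help only if the constraint is also relaxed. If the compressed network must lie in neuronwise $L_1$-balls of radius $e^\eta$, the exponent is exactly $2L$ for $0\le\eta\le L^{-2}$. For $1/L\le\eta\le1$ it is of order $1/\eta$, up to a factor $\log(2/\eta)$.

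## 1 Introduction

Pruning is usually followed by retraining, which recovers lost accuracy but must be repeated for every target sparsity. Compression-aware training tries to do without this step. Zimmer, Spiegel and Pokutta (2022), building on Pokutta et al. (2020) and in parallel with Miao et al. (2022), confine the weights to a norm ball with sparse or low-rank extreme points. They train with the Stochastic Frank-Wolfe (SFW) algorithm, prune once, and recompute only the Batch Normalization statistics. Two restrictions are built into this approach: the weights are trained inside a norm ball, and the surviving weights are not learned anew.

For a single convex combination, neither restriction costs anything in the worst case. By Maurey's lemma (Pisier, 1981), a convex combination of unit vectors in a Hilbert space is within $\varepsilon$ of a convex combination of $O(\varepsilon^{-2})$ of them. The Frank-Wolfe algorithm finds one (Combettes and Pokutta, 2019), and allowing large or negative coefficients does not improve the rate. The appeal of Frank-Wolfe methods for pruning rests on this fact. A deep network, however, nests such combinations with nonlinearities in between.

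We show that for deep networks both restrictions can change the rate. The table lists the exponent $a$ such that $\varepsilon^{-a+o(1)}$ weights are necessary and sufficient in the worst case.

| Constraint on the dense network | Signs preserved | Weights chosen freely |
|---|---|---|
| group-$k$-support ball, per layer | $2$ | $2$ |
| spectral-$k$-support or Frobenius ball, per layer | $4$ | $2$ |
| $L_1$-ball, per neuron | $2L$ | $2$ |

**Contributions.** All results concern scalar-output ReLU networks of fixed depth, with unrestricted widths and input dimension.

1. Under neuronwise constraints, we prove that the exponent of sign-preserving pruning is exactly $2L$. There are networks that must keep a constant fraction of their $\Theta(\varepsilon^{-2L})$ connections if signs are fixed. For any fixed $\delta>0$, they can be chosen so that $O(\varepsilon^{-2-\delta})$ of the same connections suffice otherwise.
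2. We prove a tradeoff between the radius of the neuronwise constraint and the attainable sparsity. It determines the exponent exactly for nearly tight radii, and up to a logarithmic factor beyond. The lower bound holds for every feasible network, however it was obtained.
3. For the spectral-$k$-support balls of Zimmer et al., we prove that the exponent of sign-preserving pruning is $4$ for every $k$. Depth two already forces this.

**Related Work.** The upper bounds in the middle column come from known sampling arguments. For the first row, see the use of Maurey's lemma by Bartlett et al. (2017). For the second, see the neuron sampling of Hsu et al. (2021). For the third, see the tree-like approximations of E and Wojtowytsch (2020), which preserve the path norm (Neyshabur et al., 2015). That is the closest earlier work, and we show that the deterioration of such approximations with depth cannot be avoided. Barron and Klusowski (2018) sample whole paths and obtain bounds that involve additional complexity factors.

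The upper bounds in the last column use the multilevel Monte Carlo method (Heinrich, 1998; Giles, 2008). It is known to estimate repeatedly nested expectations at a cost close to $\varepsilon^{-2}$ (Syed and Wang, 2023). We implement this idea as a network and track its norm. Our main contribution is the lower bounds, which to our knowledge are new.

Zhou et al. (2019) and Gadhikar and Burkholz (2024) identified the importance of signs for sparse training. Size lower bounds for networks with non-negative weights were proved in other settings by Mikulincer and Reichman (2022) and Hertrich and Loho (2024). Recent compression guarantees for wide networks include El Cheairi et al. (2025), Wang et al. (2026) and Koyuncu (2026). Ferré et al. (2026) separate neuron pruning from weight pruning in random networks.

**Outline.** Section 2 fixes the setting. Section 3 describes the construction behind all upper bounds, and Section 4 states the main results. Section 5 discusses their scope. The proofs are in the appendix.

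## 2 Preliminaries

We write $t_+=\max(t,0)$ and apply it entrywise. A network of depth $L\ge2$ computes
$$h_0=x,\qquad h_l=(W_lh_{l-1}+\beta_l)_+\quad(1\le l<L),\qquad f(x)=W_Lh_{L-1}+\beta_L\in\mathbb R .$$
Its *size* is the number of non-zero entries of $W_1,\dots,W_L$. Biases are neither counted nor constrained. The weight of a path is the product of the weights on it. The *path norm* is the sum of the absolute weights of all paths from an input to the output. The *error* of $g$ under a distribution $P$ is $\|f-g\|_{L_2(P)}$.

**Feasible regions.** We consider three classes, each with arbitrary widths and input dimension $d$.

- $\mathcal N_L(\rho)$ contains the networks of depth $L$ in which every row of every $W_l$ has $L_1$-norm at most $\rho$. Their path norm is at most $\rho^L$.
- $\mathcal S_{L,k}$ contains the networks of depth at most $L$ in which every $W_l$ lies in the spectral-$k$-support ball $\operatorname{conv}\{W:\operatorname{rank}W\le k,\ \|W\|_F\le1\}$. This ball lies between the unit balls of the nuclear and Frobenius norms. We allow $k=\infty$, which gives the latter.
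- $\mathcal G_{L,k}$, for finite $k$, is defined in the same way with the group-$k$-support ball, where "rank at most $k$" is replaced by "at most $k$ non-zero rows". Matrices in this ball satisfy $\|W\|_F\le1$ and $\sum_v\|w_v\|_2\le\sqrt k$, where $w_v$ are the rows.

A distribution is *admissible* for $\mathcal N_L(\rho)$ if it is supported on $[-1,1]^d$. It is admissible for the other two classes if $\mathbb E\|x\|_2^2\le1$.

**Three ways of compressing a network.** A *sign-preserving pruning* of $f$ multiplies each weight by its own non-negative factor and changes the biases arbitrarily. This includes masking and importance-sampling rescaling. It also includes recomputing Batch Normalization statistics, which multiplies each effective row by a positive number and shifts its bias.

Fix one of the classes $\mathcal N_L(1)$, $\mathcal S_{L,k}$, $\mathcal G_{L,k}$. Consider the smallest $S$ such that, for every $f$ in the class and every admissible $P$, some $g$ of size at most $S$ has error at most $\varepsilon$. We denote it by

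- $N^+(\varepsilon)$ if $g$ must be a sign-preserving pruning of $f$,
- $N(\varepsilon)$ if $g$ may be any network of the same depth as $f$,
- $N_\rho(\varepsilon)$ if the class is $\mathcal N_L(1)$ and $g$ may be any network in $\mathcal N_L(\rho)$.

Asymptotic notation refers to $\varepsilon\to0$. Constants may depend on $L$ and on other fixed parameters, but never on widths, on $d$ or on $P$.

## 3 Methodology: Sampling a Network at Several Accuracies

We first center the network. Put $\tilde h_l(x)=h_l(x)-h_l(0)$ for $l<L$, and $\tilde h_L=f-f(0)$. Then $\tilde h_l=\phi_l(W_l\tilde h_{l-1})$. Here $\phi_L$ is the identity, and for $l<L$ we have $\phi_l(z)=(z+a_l)_+-(a_l)_+$ with a fixed vector $a_l$.

For each layer we draw a random matrix $A_l$ with mean $W_l$. It keeps some entries of $W=W_l$, divides each by the probability of keeping it, and sets the others to zero.

- For $\mathcal N_L(1)$, keep one entry in each non-zero row $v$, with probability $|W_{vu}|/\|w_v\|_1$.
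- For $\mathcal S_{L,k}$, keep one column, with probability proportional to its squared norm.
- For $\mathcal G_{L,k}$, keep one entry, with probability $W_{vu}^2/(\|w_v\|_2\sum_{v'}\|w_{v'}\|_2)$.

If $W_l=0$, take $A_l=0$. Fix integers $J,M\ge1$. For $1\le i\le j\le J$, let $A_l^{j,i}$ be the average of $M^{j-i+1}$ copies of $A_l$, all independent. Set $H_l^0=0$ for all $l$, set $H_0^j=x$ for $j\ge1$, and define
$$H_l^j=\phi_l\Big(\sum_{i=1}^jA_l^{j,i}\big(H_{l-1}^i-H_{l-1}^{i-1}\big)\Big),\qquad g=f(0)+H_L^J.\tag{1}$$
This is a ReLU network of the same depth, with $J$ copies of each hidden layer. We delete all neurons that have no path to the output.

Higher copies are more accurate and more expensive. They are sampled less often, because only their differences from the next cheaper copy are needed. These differences are the source of both sign changes and norm growth.

**Lemma 3.1.** *Fix $J\ge1$. For every $f$ in one of the three classes, every admissible $P$ and every $\varepsilon\in(0,1)$, there are $M$ and a realization of (1) with error at most $\varepsilon$ such that the following hold.*

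1. *For $\mathcal N_L(1)$, the size is $O(\varepsilon^{-2-2(L-1)/J})$, and the path norm is at most $t^{1-J}\big(\frac{1+t}{1-t}\big)^L$ for every $t\in(0,1)$.*
2. *For $\mathcal S_{L,k}$, the size is $O(\varepsilon^{-2-2/J})$.*
3. *For $\mathcal G_{L,k}$ and $J=1$, the size is $O(\varepsilon^{-2})$.*

*If $J=1$, then $g$ is a sign-preserving pruning of $f$.*

The proof is in Appendix A.1.

## 4 Main Results

### 4.1 The price of fixed signs: Neuronwise Constraints

**Theorem 4.1.** *Fix $L\ge2$. For the class $\mathcal N_L(1)$,*
$$N^+(\varepsilon)=\Theta(\varepsilon^{-2L})\qquad\text{and}\qquad N(\varepsilon)=\varepsilon^{-2-o(1)}.$$
*Moreover, fix $\delta>0$. For all small $\varepsilon$ there are $f\in\mathcal N_L(1)$ of size $O(\varepsilon^{-2L})$ and an admissible $P$ with two properties.*

1. *Every sign-preserving pruning of $f$ with error at most $\varepsilon$ has size $\Omega(\varepsilon^{-2L})$.*
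2. *Error at most $\varepsilon$ is attained by keeping $O(\varepsilon^{-2-\delta})$ of the connections of $f$ and choosing new weights and biases.*

The hard network has non-negative weights. The lower bound holds for every approximating network with non-negative weights, regardless of its depth, connectivity or norm.

### 4.2 The price of fixed signs: Layerwise Constraints

Under a layerwise constraint, all neurons of a layer can share one sample of predecessors. This stops the exponent from growing with the depth. For the spectral balls, a quadratic gap remains.

**Theorem 4.2.** *Fix $L\ge2$ and $k\ge1$. For the class $\mathcal S_{L,k}$ and all small $\varepsilon$,*
$$\frac{c\,\varepsilon^{-4}}{\log^7(1/\varepsilon)}\le N^+(\varepsilon)\le C\varepsilon^{-4}\qquad\text{and}\qquad N(\varepsilon)=\varepsilon^{-2-o(1)},$$
*where $c,C>0$ do not depend on $k$. For the class $\mathcal G_{L,k}$, both $N^+(\varepsilon)$ and $N(\varepsilon)$ are $\Theta(\varepsilon^{-2})$.*

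The lower bound on $N^+$ for $\mathcal S_{L,k}$ uses a network of depth two. It needs only the signs of the output layer to be preserved.

### 4.3 The impact of the radius

We now allow arbitrary signs and connections, but keep the compressed network feasible.

**Theorem 4.3.** *Fix $L\ge2$ and $\rho=e^\eta$.*

1. *If $0\le\eta\le L^{-2}$, then $N_\rho(\varepsilon)=\Theta(\varepsilon^{-2L})$.*
2. *If $\eta>0$, then $N_\rho(\varepsilon)$ is $\Omega(\varepsilon^{-\underline a})$ and $O(\varepsilon^{-\overline a})$, where*
$$\underline a=\max\Big\{2,\ \frac{L-1}{e\,(1+\eta L)}\Big\},\qquad \overline a=\min\Big\{2L,\ 2+\frac4\eta\ln\Big(1+\frac4\eta\Big)\Big\}.$$

Thus an exponent that stays bounded as the depth grows requires a constant factor of slack in the radius of each layer, and any constant factor larger than one suffices.

The lower bound does not refer to an algorithm. The pair $(f,P)$ is a regression task on which zero loss is attained inside the feasible region. SFW iterates remain feasible, and so do their masked versions and anything retrained under the same constraint. None of them reaches mean squared error $\varepsilon^2$ with fewer weights than stated.

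The lower bounds of Theorems 4.1 and 4.3 also hold for neuronwise $k$-sparse polytopes of radius $\rho/k$ and $k$-support balls of radius $\rho/\sqrt k$, for fixed $k$. See the end of Appendix A.2.

## 5 Discussion and Outlook

Whether retraining can be skipped without changing the worst-case rate depends on the feasible region. Positive rescaling suffices for the group-$k$-support ball, which supports the choice made by Zimmer et al. It does not suffice for the spectral balls, and under neuronwise constraints it multiplies the exponent by the depth. A tight radius has the same effect as fixed signs, even though the $L_1$-ball is the standard sparsity-inducing region.

Our constraints concern the effective weights. If each constrained layer is followed by a normalization with unconstrained gains, its matrix can be shrunk into any ball without changing the function. The network of Theorem 4.1 can then be represented under any layerwise constraint.

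The results have clear limits. The hard instances depend on $\varepsilon$, and in Theorems 4.1 and 4.3 their input dimension is of order $\varepsilon^{-2L}$. We make no claim about networks trained on natural data. We show that good signed weights exist, but not that gradient-based retraining finds them. Low-rank factorization changes the architecture and least-squares reconstruction may change signs, so neither is covered by the lower bounds on $N^+$. Finally, the factor $\log(2/\eta)$ between the exponents of Theorem 4.3 remains open.

## A Appendix

### A.1 Proofs of the upper bounds

**Proof of Lemma 3.1.** We may take $L$ to be the depth of $f$.

*Error.* For a random vector $Y$, put $[Y]=\max_v(\mathbb EY_v^2)^{1/2}$ in the neuronwise case and $[Y]=(\mathbb E\|Y\|_2^2)^{1/2}$ in the layerwise cases. Expectations include $x\sim P$. The constraints give $[W_lY]\le[Y]$. Each coordinate of $\phi_l$ is $1$-Lipschitz and vanishes at zero, so $[\tilde h_l]\le1$.

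If $Y$ is independent of $A_l$, then $[A_lY]\le\kappa[Y]$, with $\kappa=1,1,\sqrt k$ in the three cases. Indeed, for a fixed vector $y$ the three sampling rules give, respectively,
$$\mathbb E(A_ly)_v^2=\|w_v\|_1\sum_u|W_{vu}|y_u^2,\qquad \mathbb E\|A_ly\|_2^2\le\|W\|_F^2\|y\|_2^2,\qquad \mathbb E\|A_ly\|_2^2\le\Big(\sum_v\|w_v\|_2\Big)^2\|y\|_2^2 .$$
Averaging independent copies therefore gives $[(A_l^{j,i}-W_l)Y]\le\kappa M^{-(j-i+1)/2}[Y]$.

We claim that $[H_l^j-\tilde h_l]\le E_lM^{-j/2}$, where $E_l=(1+2J\kappa)^l$. This is clear if $l=0$ or $j=0$. Otherwise, the argument of $\phi_l$ in (1) differs from $W_l\tilde h_{l-1}$ by
$$W_l(H_{l-1}^j-\tilde h_{l-1})+\sum_{i=1}^j(A_l^{j,i}-W_l)(H_{l-1}^i-H_{l-1}^{i-1}).$$
By induction, $[H_{l-1}^i-H_{l-1}^{i-1}]\le2E_{l-1}M^{-(i-1)/2}$. The displayed vector thus has norm at most $(1+2j\kappa)E_{l-1}M^{-j/2}$, which proves the claim. With $M=\lceil(E_L/\varepsilon)^{2/J}\rceil$, some realization has error at most $\varepsilon$.

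*Size.* For $l\ge2$, the weight matrix from copy $i$ to copy $j\ge i$ is $A_l^{j,i}-A_l^{j,i+1}$, where $A_l^{j,j+1}=0$. In the first layer only $A_1^{j,1}$ occurs, so we regard the input as copy $1$. For $J=1$, all signs are preserved.

In the neuronwise case, a neuron in copy $j$ has at most $2M^{j-i+1}$ predecessors in copy $i$. Multiplying along a non-increasing sequence of copies, at most $(2J)^LM^{J+L-1}$ paths of any given length end at the output. Every remaining edge begins such a path, so the size is $O(M^{J+L-1})$.

In the spectral case, copy $j$ of a hidden layer has at most $2JM^{J-j+1}$ neurons with an outgoing edge. Each neuron in copy $j$ has at most $2JM^j$ incoming edges. The size is therefore $O(M^{J+1})$. In the group case with $J=1$, it is at most $LM$.

*Path norm.* In the neuronwise case, the rows of $A_l^{j,i}$ have $L_1$-norm at most one. Let $p_l^j$ be the largest total absolute weight of the paths from the input to a neuron in copy $j$ of layer $l$. Then $p_1^j\le1$ and $p_l^j\le p_{l-1}^j+2\sum_{i<j}p_{l-1}^i$. Since $1+2\sum_{r\ge1}t^r=\frac{1+t}{1-t}$, induction gives $p_l^j\le t^{1-j}\big(\frac{1+t}{1-t}\big)^l$. ∎

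The upper bounds on $N^+$ and $N$ follow by taking $J=1$ and arbitrarily large fixed $J$, respectively.

**Upper bounds in Theorem 4.3.** A depth-$L$ network of path norm at most $\rho^L$ can be rescaled into $\mathcal N_L(\rho)$. Let $p(v)$ be the total absolute weight of the paths from the input to a hidden neuron $v$ in layer $l$. If $p(v)=0$, the neuron is constant and can be absorbed into the biases. Otherwise, multiply its incoming weights and bias by $\rho^l/p(v)$, and divide its outgoing weights by the same factor. All hidden rows then have $L_1$-norm $\rho$, and the output row has $L_1$-norm at most $\rho$.

For $J=1$ the path norm is at most one, which gives the exponent $2L$. For $\eta>0$, put
$$t=\tanh(\eta/4),\qquad R=\ln(1+4/\eta),\qquad J=1+\lfloor\eta L/(2R)\rfloor .$$
Then $\frac{1+t}{1-t}=e^{\eta/2}$ and $1/t\le e^R$, so the path norm is at most $e^{\eta L}$. The exponent is $2+2(L-1)/J\le2+4R/\eta$. ∎

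### A.2 Lower bounds under neuronwise constraints

An approximating network distributes a bounded amount of sensitivity over its inputs. We arrange the inputs as the leaves of a tree. We then show that part of this sensitivity must be divided among many children at many heights simultaneously.

#### A.2.1 Setting

**The target.** Take the complete $n$-ary tree of height $L$, with leaf set $V$ at height $0$. For $x\in\mathbb R^V$ and thresholds $\theta\in[-1,1]^{L-1}$, put $h_i=x_i$ at the leaves. At a node $v$ of height $l$, put
$$z_v=\frac1n\sum_{u\text{ child of }v}h_u,\qquad h_v=\max(z_v,\theta_l)\quad(l<L).$$
Let $F_\theta(x)$ be the value of $z$ at the root.

One network $f\in\mathcal N_L(1)$ with non-negative weights and size $O(n^L)$ represents all these functions. Fix $\lambda\in(0,1)$, and put $\alpha=1-\lambda$ and $\tau=\lambda/4$. The inputs are the leaves and *controls* $c_1,\dots,c_{L-1}\in[0,1]$. The controls are passed upwards by chains of neurons with weight one. The neuron of a node at height $1\le l<L$ computes
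$$\big(\alpha\cdot(\text{average of its children})+\lambda c_l-\lambda/2\big)_+ ,$$
and the output is the average of the children of the root.

Set $\theta_0=0$ and $c_l(\theta)=\frac12+\frac14\alpha^l(\theta_{l-1}-\theta_l)\in[0,1]$. By induction, on input $(\tau x,c(\theta))$ the neuron of $v$ has value $\tau\alpha^l(h_v-\theta_l)$. Hence, if we associate with any network $g$ the functions
$$G_\theta(x)=\theta_{L-1}+\frac{g(\tau x,c(\theta))}{\tau\alpha^{L-1}},\tag{2}$$
then $g=f$ gives $G_\theta=F_\theta$.

**Sensitivity.** Let $\mu\in[0,\infty)^V$. Call a function $G$ on $[-2,2]^V$ *$\mu$-bounded* if, for each $i$, all its difference quotients in coordinate $i$ lie in one interval of length $\mu_i$ that contains zero.

We view $\mu$ as a measure on the leaves and write $\mu(v)$ for the mass below $v$. Given $K\ge1$, a child $u$ of $v$ is *heavy* if $\mu(u)>\mu(v)/K$. Each node has at most $K$ heavy children. A leaf is *light at height $l$* if its ancestor at height $l-1$ (the leaf itself if $l=1$) is not heavy. Let $\Lambda_T$ be the set of leaves that are light at every height in $T$. By definition,
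$$\mu_i\le\|\mu\|_1K^{-q}\quad\text{if the leaf $i$ is light at $q$ or more heights.}\tag{3}$$

**Noise.** A *noise variable* $\xi$ has density $2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. Put $\psi(t)=2\pi\tan(\pi t)$. Direct integration and integration by parts give
$$\mathbb E\psi(\xi)=0,\qquad\mathbb E\psi(\xi)^2=4\pi^2,\qquad\mathbb E\varphi'(\xi)=\mathbb E[\varphi(\xi)\psi(\xi)]\quad(\varphi\in C^1).\tag{4}$$
This is the device used in the van Trees inequality (Gill and Levit, 1995).

**Tests.** A test consists of thresholds $\theta$ and a random input $x\in[-1,1]^V$. The input is built from independent variables attached to nodes, and $x_i$ depends only on those along the path from the root to $i$.

In the *root test*, all thresholds are $-1$. The root carries a noise variable $\xi_0$, and each of its children $u$ carries a noise variable $\xi_u$. We set $x_i=\xi_0+\xi_u$ for $i$ below $u$.

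For $T=\{m_1>\dots>m_J\}\subseteq\{1,\dots,L-1\}$ and $\gamma\in(0,\frac14]$, the *$T$-test* is as follows. The root carries a noise variable $\xi_0$. For $1\le j\le J$, each node at height $m_j$ carries a uniform sign, and each node at height $m_j-1$ carries a noise variable. Along a given path, call these $s_j$ and $\xi_j$. With $\delta_j=\gamma^{J-j}$, put
$$y_j=\sum_{p=0}^{j-1}\delta_p\big(s_{p+1}+\xi_p\,s_{p+1}\cdots s_j\big),\qquad x_i=y_J+\xi_J.\tag{5}$$
The thresholds are $\theta_{m_J}=0$, $\theta_{m_j}=\theta_{m_{j+1}}+2^{j-J}\delta_j$ for $j<J$, and $\theta_l=-1$ for $l\notin T$. They lie in $[-1,1]$. Since $\sum_{p<j}\delta_p\le\delta_j/3$, we have
$$|y_j|\le2\delta_{j-1},\qquad s_jy_j\ge0,\qquad y_{j+1}=y_j+\delta_j(1+\xi_j)\ \text{ if }s_{j+1}=1.\tag{6}$$
In particular, $|x_i|\le1$.

#### A.2.2 The tests force sensitivity to spread

**Lemma A.1.** *Put $\bar F=\xi_0$ in the root test and $\bar F=\theta_{m_1}+2^{-J}\delta_0(1+\xi_0)$ in the $T$-test. Then $\|F_\theta(x)-\bar F\|_{L_2}\le L/\sqrt n$.*

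*Proof.* We replace averages by conditional expectations. Put $\bar h_i=x_i$ at the leaves. Let $\bar z_v$ be the expectation of $\bar h_u$, for a child $u$ of $v$, given the variables of $v$ and its ancestors. Put $\bar h_v=\max(\bar z_v,\theta_l)$.

Given these variables, the values $\bar h_u$ of the children are independent, identically distributed and in $[-1,1]$. Hence
$$\|z_v-\bar z_v\|_{L_2}\le\max_u\|h_u-\bar h_u\|_{L_2}+n^{-1/2}.$$
The maximum with a threshold is $1$-Lipschitz, so the error at the root is at most $L/\sqrt n$.

It remains to show that $\bar z=\bar F$ at the root. Thresholds equal to $-1$ have no effect, which settles the root test. In the $T$-test, we claim that $\bar z_v=\theta_{m_j}+2^{j-J}y_j$ at height $m_j$. For $j=J$ this follows from $\mathbb E\xi_J=0$.

Suppose the claim holds for $j+1$. Then $\bar h=\theta_{m_{j+1}}+2^{j+1-J}(y_{j+1})_+$ at height $m_{j+1}$. By (6), averaging over $s_{j+1}$ gives
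$$\theta_{m_{j+1}}+2^{j-J}\big(y_j+\delta_j(1+\xi_j)\big).$$
For $j\ge1$, averaging over $\xi_j$ proves the claim. For $j=0$, where $y_0=0$, the expression is $\bar F$. ∎

**Lemma A.2.** *Let $G$ be $\mu$-bounded with $\|\mu\|_1\le B$, and suppose that $\|G(x)-\bar F\|_{L_2}\le\Delta$ in a given test.*

1. *If it is the root test, then for every set $H$ of children of the root, the leaves not below $H$ have mass at least $1-2\pi\Delta(1+\sqrt{|H|})$.*
2. *If it is the $T$-test, then $\mu(\Lambda_T)\ge2^{1-J}-4\pi\Delta\gamma^{-J}-8\pi JB\gamma\sqrt K$.*

*Proof.* Convolving $G$ with a smooth probability density of small support preserves the bounds on its slopes near $[-1,1]^V$. It changes the values arbitrarily little. We may therefore assume that $G$ is smooth.

(1) By the chain rule and (4),
$$\sum_{i\text{ not below }H}\mathbb E\,\partial_iG=\mathbb E\Big[G\cdot\Big(\psi(\xi_0)-\sum_{u\in H}\psi(\xi_u)\Big)\Big].$$
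With $\bar F=\xi_0$ in place of $G$, the right side equals one. By Cauchy–Schwarz, this replacement changes it by at most $2\pi\Delta(1+\sqrt{|H|})$. The claim follows from $\partial_iG\le\mu_i$.

(2) Let $\chi_i=s_1\cdots s_J$ be the product of the signs above the leaf $i$, and put $\nu_i=\mathbb E[\chi_i\,\partial_iG]$. The sign $\chi_i$ has mean zero, and $\partial_iG$ stays in an interval of length $\mu_i$. Hence $\nu_i\le\mu_i/2$. By (5), $\partial x_i/\partial\xi_0=\delta_0\chi_i$, so (4) gives
$$\sum_{i\in V}\nu_i=\delta_0^{-1}\,\mathbb E[G\,\psi(\xi_0)]\ge2^{-J}-2\pi\Delta\gamma^{-J}.\tag{7}$$

We show that heavy children contribute little to this sum. Let $v$ have height $m_j$, and let $H$ be the set of its heavy children. Write $\xi_u$ for the noise variable of $u\in H$. For $i$ below $u$ we have $\partial x_i/\partial\xi_u=\delta_js_{j+1}\cdots s_J$. The signs $s_1,\dots,s_j$ are common to all leaves below $v$. Therefore
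$$\sum_{i\text{ below }H}\nu_i=\delta_j^{-1}\,\mathbb E\Big[s_1\cdots s_j\;G\sum_{u\in H}\psi(\xi_u)\Big].$$

Flipping the sign of $v$ affects only the leaves below $v$, and only the terms of $y_J$ with $p\le j-1$. These terms have total absolute value at most $2\delta_{j-1}$. The flip thus changes $G$ by at most $4\delta_{j-1}\mu(v)$. We average over this sign first and then use $\mathbb E|\sum_{u\in H}\psi(\xi_u)|\le2\pi\sqrt K$. This gives
$$\Big|\sum_{i\text{ below }H}\nu_i\Big|\le4\pi\gamma\sqrt K\,\mu(v).\tag{8}$$

Partition the leaves outside $\Lambda_T$ by the greatest height $m_j\in T$ at which they are not light, and by their ancestor $v$ at that height. Lightness at greater heights is determined by $v$. Each non-empty part therefore consists of all leaves below the heavy children of $v$, and (8) applies to it. The masses $\mu(v)$ at one height sum to at most $B$, so
$$\sum_{i\in V}\nu_i\le\tfrac12\mu(\Lambda_T)+4\pi JB\gamma\sqrt K.$$
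Together with (7), this proves the claim. ∎

#### A.2.3 Proofs of the lower bounds in Theorems 4.1 and 4.3

**The distribution.** The constants $\lambda$, $J$, $B\ge1$ and $\zeta\in(0,1)$ are chosen in each case below, independently of $\varepsilon$. Let $n=\lceil\varepsilon^{-2}\rceil$. Let $P$ be the uniform mixture of the following admissible distributions:

- the law of $(\tau x,c(\theta))$ in the root test,
- the law of $(\tau x,c(\theta))$ in each $T$-test with $|T|=J$,
- the point masses at $x^*=(2\tau\mathbf 1,\mathbf 1)$ and $x^{**}=(3\tau\mathbf 1,\mathbf 1)$.

There are at most $2^L+3$ components. Let $g$ have error at most $\varepsilon$. By (2) and Lemma A.1, in every test we have $\|G_\theta(x)-\bar F\|_{L_2}\le\Delta:=C_0\varepsilon$, where $C_0$ depends only on $L$ and $\lambda$. Since $C_0$ does not depend on $\gamma$, we may choose
$$\gamma=(4\pi\Delta/\zeta)^{1/J},\qquad K=\Big(\frac{\zeta}{8\pi JB\gamma}\Big)^2=\Theta(\varepsilon^{-2/J}).$$
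For small $\varepsilon$ we have $\gamma\le\frac14$ and $K\ge1$.

Suppose that all $G_\theta$ are $\mu$-bounded for one $\mu$ with $\|\mu\|_1\le B$. Lemma A.2(2) gives
$$\mu(\Lambda_T)\ge2^{1-J}-2\zeta\qquad\text{for all }T\subseteq\{1,\dots,L-1\}\text{ with }|T|=J.\tag{9}$$
If $J=1$, then (9) also holds for $T=\{L\}$. This follows from Lemma A.2(1) applied to the heavy children of the root, since $2\pi\Delta(1+\sqrt K)=\frac12\zeta\gamma(1+\sqrt K)\le\zeta$.

**The sensitivity of a network.** Let $g$ have weight matrices $\hat W_1,\dots,\hat W_{L'}$. For any two inputs $x,x'$,
$$g(x)-g(x')=\hat W_{L'}D_{L'-1}\cdots D_1\hat W_1(x-x'),\tag{10}$$
where the $D_l$ are diagonal and contain difference quotients of the ReLU, which lie in $[0,1]$. We use (10) in two ways.

*Arbitrary weights.* Let $\mu_i$ be $\alpha^{1-L}$ times the total absolute weight of the paths from leaf $i$ to the output. By (10), the slope of $g$ in coordinate $i$ lies between the sum of the negative path weights and the sum of the positive ones. Thus every $G_\theta$ is $\mu$-bounded. If $g\in\mathcal N_L(\rho)$, then $\|\mu\|_1\le\alpha^{1-L}\rho^L$.

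*Non-negative weights.* Now every pre-activation is non-decreasing in the input. Call a neuron *live* if its pre-activation at $x^*$ is positive. Define $\mu_i$ as before, but count only paths whose hidden neurons are all live.

Neurons that are not live vanish at all inputs that are coordinatewise at most $x^*$. By (10), every $G_\theta$ is therefore $\mu$-bounded. Between $x^*$ and $x^{**}$, live neurons have slope one, and all other paths contribute non-negatively. Hence
$$\tau\alpha^{L-1}\|\mu\|_1\le g(x^{**})-g(x^*)=f(x^{**})-f(x^*)+O(\varepsilon)=\tau\alpha^{L-1}+O(\varepsilon).$$
Thus $\|\mu\|_1\le1+O(\varepsilon)$, with no assumption on the norm of $g$.

In both cases $\mu_i>0$ only if leaf $i$ has an outgoing edge. The size of $g$ is therefore at least $|\operatorname{supp}\mu|$.

**The exponent $2$.** Take $J=B=1$ and $\lambda=\zeta=\frac12$ to define $P$, and let $g$ be arbitrary. Lemma A.2(1) does not involve the bound $B$. Apply it to the set $H$ of children of the root that have positive mass. It gives $1\le2\pi\Delta(1+\sqrt{|H|})$. Hence $N(\varepsilon)$ and $N_\rho(\varepsilon)$ are $\Omega(\varepsilon^{-2})$.

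**The exponent $2L$.** Take $J=1$. For Theorem 4.1, $g$ has non-negative weights, and we take $\lambda=\frac12$ and $B=1+1/L$. For Theorem 4.3(1), we have $\rho^L\le e^{1/L}<L/(L-1)$. There we choose $\lambda$ so small that $B=\alpha^{1-L}\rho^L<L/(L-1)$.

In both cases $\|\mu\|_1\le B<L/(L-1)$ for small $\varepsilon$. By (9), the leaves that are light at all $L$ heights have mass at least
$$\sum_{l=1}^L\mu(\Lambda_{\{l\}})-(L-1)\|\mu\|_1\ge L(1-2\zeta)-(L-1)B.$$
For small $\zeta$, this is a positive constant. By (3), $|\operatorname{supp}\mu|=\Omega(K^L)=\Omega(\varepsilon^{-2L})$.

**General radii.** Let $J=\lceil\eta L\rceil$. If $J>L-1$, then $\underline a=2$ and we are done. Otherwise choose $\lambda$ with $\alpha^{L-1}=\frac12$, and put
$$B=2\rho^L,\qquad q=\Big\lceil\tfrac{L-1}2\,\rho^{-L/J}\Big\rceil .$$
Then $B\big(\frac{q-1}{L-1}\big)^J<2^{1-J}$.

Let $T$ be a uniformly random $J$-subset of $\{1,\dots,L-1\}$. A leaf that is light at fewer than $q$ heights lies in $\Lambda_T$ with probability at most $\big(\frac{q-1}{L-1}\big)^J$. Averaging (9) over $T$ shows that the leaves that are light at $q$ or more heights have mass at least
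$$2^{1-J}-2\zeta-B\Big(\frac{q-1}{L-1}\Big)^J.$$
For small $\zeta$, this is a positive constant. By (3), $|\operatorname{supp}\mu|=\Omega(K^q)=\Omega(\varepsilon^{-2q/J})$. Finally,
$$\frac{2q}J\ge\frac{L-1}J\,e^{-\eta L/J}\ge\frac{L-1}{e\,(1+\eta L)}.$$

**The separation on one network.** Choose $J'$ with $2(L-1)/J'\le\delta$. Replace each hidden neuron of $f$ by $J'$ copies and divide its outgoing weights by $J'$. The new network computes the same function, lies in $\mathcal N_L(1)$, and has non-negative weights and size $O(\varepsilon^{-2L})$. The lower bound therefore still applies. The network (1), built from the original $f$ with $J'$ copies, uses only connections of the new network. Lemma 3.1 now gives the second property in Theorem 4.1. ∎

**Other neuronwise regions.** The $k$-sparse polytope of radius $\rho/k$ is $\{w:\|w\|_1\le\rho,\ \|w\|_\infty\le\rho/k\}$. It is contained in the $k$-support ball of radius $\rho/\sqrt k$, which is contained in the $L_1$-ball of radius $\rho$. So it suffices to make all weights of $f$ at most $1/k$. The tree weights are at most $1/n$. Each control input and each chain neuron can be replaced by $k$ identical copies, with the outgoing weights split evenly. The proofs are otherwise unchanged.

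### A.3 Lower bounds under layerwise constraints

**The exponent $2$.** Let $y,\xi_1,\dots,\xi_n$ be independent standard Gaussians, and put $x_q=(y+\xi_q)/\sqrt{2n}$. Take two hidden neurons with rows $\pm\mathbf 1/(2\sqrt n)$ and output weights $\pm1/\sqrt2$. This network lies in both layerwise classes and computes $\frac14(y+\frac1n\sum_q\xi_q)$.

A network of size $S$ depends on at most $S$ inputs. Given these, $y$ has conditional variance at least $1/(S+1)$. Error at most $\varepsilon$ therefore implies $(S+1)^{-1/2}\le4\varepsilon+n^{-1/2}$. Taking $n\ge\varepsilon^{-2}$ gives $S=\Omega(\varepsilon^{-2})$.

**The exponent $4$.** We first describe the instance. Let $n$ be large and $D=\lceil17\ln n\rceil$. By Hoeffding's inequality for random sign vectors, there are unit vectors $\omega_1,\dots,\omega_n\in\mathbb R^D$ with $|\langle\omega_j,\omega_{j'}\rangle|\le\frac12$ for $j\ne j'$. For $X\in\mathbb R^{D\times n}$ with column average $\bar X$, put
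$$F(X)=\frac1n\sum_{j=1}^n|\langle\omega_j,\bar X\rangle|.$$

Use the input $x=X/(2\sqrt{Dn})$, the $2n$ hidden rows $\pm\omega_j\mathbf 1^\top/(n\sqrt{2D})$ (vectorized), and output weights all equal to $1/\sqrt{2n}$. This network computes $F/(4D)$. Its first layer has rank at most $D$ and Frobenius norm $D^{-1/2}$. Both layers thus have nuclear norm at most one, and the network lies in $\mathcal S_{L,k}$ for every $k$.

Let $y$ be a standard Gaussian vector in $\mathbb R^D$. Let $P$ be the uniform mixture of four tests: $X=0$, $X=y\mathbf 1^\top$, $X=2y\mathbf 1^\top$, and $X$ with independent standard Gaussian entries. This distribution is admissible. Choose $n=\Theta(\varepsilon^{-2}/\log^2(1/\varepsilon))$ such that $8D\varepsilon\le n^{-1/2}$.

Let $g$ be a sign-preserving pruning of size $S$ with error at most $\varepsilon$. Then $G=4Dg$ is within $n^{-1/2}$ of $F$ in $L_2$ in each test. Its output weights are non-negative and $t_+=(|t|+t)/2$, so
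$$G(X)=\text{affine}(X)+\sum_j|\langle U_j,X\rangle+\beta_j|,$$
where $U_j$ has $t_j$ non-zero entries and $\sum_jt_j\le S$. Put $u_j=U_j\mathbf 1$ and $m_j=\|u_j\|_2$. By Cauchy–Schwarz, $m_j\le\sqrt{t_j}\,\|U_j\|_F$.

*Step 1: comparing means.* Let $Z$ be a standard Gaussian, and put $\kappa_0=\mathbb E|Z|$ and
$$\Psi(\beta,m)=\mathbb E|\beta+mZ|-|\beta|=2\,\mathbb E(mZ-|\beta|)_+ .$$
Then $\max(0,\kappa_0m-|\beta|)\le\Psi(\beta,m)\le\kappa_0m$. The means of $F$ in the four tests are $0$, $\kappa_0$, $2\kappa_0$ and $\kappa_0/\sqrt n$. The affine part of $G$ has the same mean in all four. With $d_j=\Psi(\beta_j,2m_j)-2\Psi(\beta_j,m_j)$, we obtain
$$\sum_j\Psi(\beta_j,m_j)=\kappa_0+O(n^{-1/2}),\qquad\sum_jd_j=O(n^{-1/2}),\qquad\sum_j\Psi(\beta_j,\|U_j\|_F)=O(n^{-1/2}).\tag{11}$$

*Step 2: removing the biases.* Neurons with $m_j=0$ are constant in the first three tests and have $d_j=0$. For the others, put $b_j=|\beta_j|/m_j$ and $Q(t)=\Pr(Z>t)$. Then
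$$d_j=4m_j\int_{b_j/2}^{b_j}Q(t)\,dt\ge0.$$
Let $I=\{j:m_j>0,\ b_j\le1\}$. For $j\in I$, we have $d_j\ge2Q(1)|\beta_j|$. For $b>1$, the standard Gaussian tail bounds give
$$\int_{b/2}^bQ\ge\frac b{10}\,Q(0.6b)\ge c\,e^{-0.18b^2},\qquad\|(Z-b)_+\|_{L_2}\le Ce^{-b^2/4}.$$
So a neuron with $b_j>1$ has $\Psi(\beta_j,m_j)=O(d_j)$, and in the second test it is within $O(d_j)$ of an affine function in $L_2$.

By (11), it follows that $\sum_{j\in I}|\beta_j|=O(n^{-1/2})$ and
$$\sum_{j\in I}m_j\ge1-O(n^{-1/2}),\qquad\sum_{j\in I}\|U_j\|_F=O(n^{-1/2}).\tag{12}$$
It also follows that, for some affine function,
$$\Big\|\text{affine}(y)+\sum_{j\in I}|\langle u_j,y\rangle|-\frac1n\sum_{j=1}^n|\langle\omega_j,y\rangle|\Big\|_{L_2}=O(n^{-1/2}).\tag{13}$$

*Step 3: the masses $m_j$ are spread out.* Let $\ell$ be the smallest even integer with $2^\ell\ge n$, and let $\mathsf h_\ell$ be the normalized Hermite polynomial of degree $\ell$. We use two standard facts about unit vectors $\omega,\omega'$.

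- $\mathbb E[\mathsf h_\ell(\langle\omega,y\rangle)\,\mathsf h_\ell(\langle\omega',y\rangle)]=\langle\omega,\omega'\rangle^\ell$.
- The degree-$\ell$ Hermite component of $|\langle\omega,y\rangle|$ is $r_\ell\,\mathsf h_\ell(\langle\omega,y\rangle)$, where $|r_\ell|=\kappa_0(\ell-3)!!/\sqrt{\ell!}=\Theta(\ell^{-5/4})$.

Project (13) onto degree $\ell$, which removes the affine part. Since $\ell$ is even, all cross terms of the first sum are non-negative. Its projection therefore has squared norm at least $r_\ell^2\sum_{j\in I}m_j^2$. The projection of the second sum has squared norm at most $r_\ell^2(1/n+2^{-\ell})\le2r_\ell^2/n$. Hence
$$\sum_{j\in I}m_j^2=O(\ell^{5/2}/n).\tag{14}$$

*Step 4: counting weights.* We have $m_j\le\|U_j\|_F^{1/2}\,t_j^{1/4}\,m_j^{1/2}$, so Hölder's inequality gives
$$\Big(\sum_{j\in I}m_j\Big)^4\le\Big(\sum_{j\in I}\|U_j\|_F\Big)^2\Big(\sum_{j\in I}t_j\Big)\Big(\sum_{j\in I}m_j^2\Big).$$
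By (12) and (14), $S=\Omega(n^2/\ell^{5/2})=\Omega(\varepsilon^{-4}/\log^7(1/\varepsilon))$. This completes the proof of Theorem 4.2. ∎
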